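\documentclass[10pt,a4paper,twoside]{article}

\usepackage{amssymb,amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{charact}[theorem]{Characterization}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bZ}{\boldsymbol{Z}}

\begin{document}
\title{Total variation expansions for $L^2$-type exponentiality tests based on the Puri--Rubin characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the null distribution of the $L^2$-type test statistics that Cupari\'c, Milo\v sevi\'c and Obradovi\'c built on the Puri--Rubin characterization. These degenerate V-statistics have an estimated scale parameter and a tuning parameter $a>0$, and they are known to converge weakly for each fixed $a$. We prove that their null distribution has an asymptotic expansion of every order in powers of $1/n$, in total variation. For $na\geq1$, the error after $r$ terms is $O((n\min(a,1))^{-r})$, up to a power of $\log(e+1/a)$. The expansion is thus uniform on each half-line $a\geq a_0>0$, and we show that there the distance to the limit law is of exact order $1/n$. If $na\log(e+1/a)\to0$, this distance tends to one.
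\end{abstract}

{\small \textbf{keywords:} goodness-of-fit; exponential distribution; Laplace transform; Edgeworth expansion; total variation; V-statistics

\textbf{MSC(2010):} 62E20, 62G10, 62G20}

\section{Introduction}

Many tests of exponentiality compare an empirical integral transform with what the null hypothesis predicts (see e.g. \cite{henze}, \cite{MO}). When the comparison is made in a weighted $L^2$ distance, the limiting null distribution is usually that of a weighted sum of chi-square variables. To use this limit, one needs to know how accurate it is and how its accuracy depends on the weight.

Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{CMO} proposed statistics $M_{n,a}$ of this kind, based on the Puri--Rubin characterization and the weight $e^{-at}$. Their main theorem gives the weak limit of $nM_{n,a}$ for fixed $a$. They later treated a related family \cite{CMOdesu} and, extending \cite{dewet}, a general class of degenerate statistics with estimated parameters \cite{CMOgen}. These theorems give no rate of convergence.

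Rates in the Kolmogorov distance are known for statistics without estimated parameters. Bentkus and G\"otze \cite{BG} obtained $O(1/n)$ for degenerate U-statistics of degree two with sufficiently many non-zero eigenvalues. Liu et al. \cite{liu} obtained $O(n^{-1/2})$ for a fixed kernel of any degree with at least three non-zero eigenvalues. Chakraborty and Das \cite{CD} obtained $O(n^{-1/8})$ for norms of Hilbert space valued U-statistics, allowing the kernel to vary as long as the second eigenvalue stays away from zero.

Expansions of distribution functions were derived by G\"otze for von Mises statistics \cite{G84} and for smooth functionals of sums \cite{G89}, under additional smoothness and non-degeneracy conditions. For Cram\'er--von Mises type statistics of a simple hypothesis, local limit theorems and expansions can be found in \cite{BZ} and \cite{BGZ}. Convergence in total variation for polynomials in independent variables is studied in \cite{BC} and \cite{HMP}.

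Here we replace the limit theorem of \cite{CMO} by a complete expansion. Theorem \ref{main} says that, under the null hypothesis, for every $r\ge1$, every Borel set $A$ and all $n,a$ with $na\geq1$,
\[
\Big|P\big(\max(a,1)^3\,nM_{n,a}\in A\big)-\sum_{j<r}\frac1{n^j}\int_Ap_{j,a}(x)\,dx\Big|\leq \frac{K\log^K(e+1/a)}{(n\min(a,1))^{r}},
\]
where the $p_{j,a}$ are Schwartz functions and $K$ depends only on $r$. The bound does not deteriorate as $a\to\infty$, although the limit law then collapses to a multiple of $\chi^2_1$, so that the eigenvalue conditions above cannot hold uniformly. Theorem \ref{sharp} shows that the case $r=1$ and the range of $a$ are both sharp up to powers of $\log(e+1/a)$. We know of no earlier expansion for these statistics.

The proof borrows several ideas. Expectations of smooth functions are expanded by Bergstr\"om's method \cite{berg} (see also \cite{G81}). The passage to total variation uses localized integration by parts, as in \cite{BC} and \cite{BCP}. Since the kernel is not smooth at ties, we differentiate only along flows that move all observations at once, as is done on configuration spaces \cite{AKR}. For large $a$ we expand the empirical transform at the origin, which is how the limits of weighted statistics as $a\to\infty$ are found in \cite{BGH}.

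In Section \ref{sec2} we recall the statistic and establish its smoothness. Section \ref{sec3} gives a general expansion, from which Section \ref{sec4} derives the main theorem. Lower bounds and corrected critical values are obtained in Section \ref{sec5}.

\section{Test statistic}\label{sec2}

The tests rest on a result of Puri and Rubin \cite{PR}.

\begin{charact}\label{puri}
For i.i.d. non-negative variables $X_1,X_2$ with a density, $|X_1-X_2|$ is distributed as $X_1$ exactly when their common law is exponential.
\end{charact}

Given a sample $X_1,\dots,X_n$, put $Y_i=X_i/\bar X$. The statistic of \cite{CMO} is
\[
M_{n,a}=\int_0^\infty\big(L_n^{(1)}(t)-L_n^{(2)}(t)\big)^2e^{-at}dt,
\]
where $L_n^{(1)}(t)=n^{-1}\sum_ie^{-tY_i}$ and $L_n^{(2)}(t)=n^{-2}\sum_{i,j}e^{-t|Y_i-Y_j|}$. We work under the null hypothesis throughout. As $M_{n,a}$ is scale-free, we take $X,X_1,X_2,\dots$ to be independent standard exponential variables. By \cite[Theorem 2.2]{CMO},
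\begin{equation}\label{limit}
nM_{n,a}\overset{d}{\to}6\sum_{k\geq1}\delta_kW_k^2,
\end{equation}
where the $W_k$ are i.i.d. standard normal and the $\delta_k$ are the eigenvalues associated with the second projection of the kernel of $M_{n,a}$.

We use the notation
\begin{gather*}
a_-=\min(a,1),\qquad a_+=\max(a,1),\qquad \ell_a=\log(e+1/a),\\
T_{n,a}=a_+^3\,nM_{n,a},\qquad \eps=(na_-)^{-1/2}.
\end{gather*}
Unless stated otherwise $na\geq1$, so that $n^{-1/2}\leq\eps\leq1$. The letter $K$ denotes positive constants that may depend on auxiliary quantities, such as orders of moments and derivatives, but never on $n$ or $a$. \emph{The letter $C$ stands for $K\ell_a^K$}, which is an ordinary constant when $a\geq1$. We write $U=\OO(x)$ if $(E|U|^p)^{1/p}\leq Cx$ for every $p\geq1$. The law of $U$ is $\Law(U)$. For a signed measure $\omega$ on $\mathbb R^k$, identified with its density if it has one, let
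\[
\|\omega\|_{(b)}=\int(1+|x|)^b\,|\omega|(dx),\qquad b=0,1,2,\dots
\]

\subsection{Representation in a Hilbert space}

For $s\geq0$ put $e_s(x)=\int_0^xe^{-su}du$ and
\begin{gather*}
g_s(x,x')=e_s(|x-x'|)-\tfrac12\big(e_s(x)+e_s(x')\big),\\
\psi_s(x)=2Eg_s(x,X),\qquad B_n(s)=n^{-3/2}\sum_{i,j}g_s(X_i,X_j).
\end{gather*}
Then $\sqrt n\,(L_n^{(1)}-L_n^{(2)})(s\bar X)=sB_n(s)$, and $E\psi_s(X)=0$ by Characterization \ref{puri}. Direct calculation gives
\begin{equation}\label{psi}
s\psi_s(x)=e^{-sx}+\frac1{1+s}-2Ee^{-s|x-X|},\qquad
\psi_s'(x)=\frac{4e^{-x}}{s^2-1}-\frac{s+1}{s-1}e^{-sx},
\end{equation}
with a removable singularity at $s=1$. From the definition of $\psi_s$ we also have
\begin{equation}\label{psibd}
|\psi_s(x)|\leq K\frac{1+x}{1+s},\qquad |\partial_s^j\psi_s'(x)|\leq K(1+x)^j.
\end{equation}

Fix a smooth function $\rho:\mathbb R\to[1/2,2]$ with bounded derivatives such that $\rho(x)=x$ on $[2/3,3/2]$. Let
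\[
\mu_a(ds)=a_+^3s^2e^{-as/4}ds,\qquad w(u,x)=\rho(x)e^{-(\rho(x)-1/4)u}.
\]
The function $w$ and each of its $x$-derivatives are bounded on $[0,\infty)\times\mathbb R$. The substitution $t=s\bar X$ shows that
\begin{equation}\label{Ttilde}
\tilde T=\int_0^\infty B_n(s)^2\,w(as,\bar X)\,\mu_a(ds)
\end{equation}
equals $T_{n,a}$ whenever $2/3\leq\bar X\leq3/2$. We write $\|\cdot\|_{\mu_a}$ for the norm of $L^2(\mu_a)$, and note that
\begin{equation}\label{mu}
\int\frac{e^{as/8}}{(1+s)^2}\,\mu_a(ds)\leq\frac K{a_-},\qquad\int\frac{\mu_a(ds)}{(1+s)^3}\leq C.
\end{equation}

Let $H$ be the Hilbert space of functions $y$ on $(0,\infty)$ with $\|y\|_0^2=\int y(u)^2e^{\sqrt u}du<\infty$. Then $\int(1+u)^j|y(u)|du\leq K\|y\|_0$ for each $j$. Put
\[
\xi(x)(u)=I\{u<x\}-e^{-u},\qquad S_n=n^{-1/2}\sum_{i=1}^n\xi(X_i).
\]
All moments of $\|\xi(X)\|_0$ are finite. Let $G$ be a centered Gaussian element of $H$ with the covariance of $\xi(X)$. Define $A_s(y)=\int\psi_s'(u)y(u)du$ and
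\[
Q_s(y)=2\int y^2-s\iint e^{-s|u-u'|}y(u)y(u')\,du\,du'=\frac1\pi\int_{\mathbb R}\frac{z^2|\hat y(z)|^2}{s^2+z^2}dz,
\]
where $\hat y(z)=\int e^{izu}y(u)du$. The function $S_n$ is the tail function of $\sqrt n(P_n-P)$, where $P_n$ is the empirical and $P$ the true distribution. Expanding $\iint g_s\,dP_n\,dP_n$ around $P$ and integrating by parts in each variable, we obtain
\begin{equation}\label{repr}
B_n(s)=A_s(S_n)-n^{-1/2}Q_s(S_n),\qquad\bar X=1+n^{-1/2}\int S_n.
\end{equation}
In the same way, $A_s(\xi(x))=\psi_s(x)$ and
\[
sQ_s(\xi(x))=1-2Ee^{-s|x-X|}+(1+s)^{-1}\leq2.
\]
From now on $H$ carries the Hilbert norm given by
\[
\|y\|_a^2=\|y\|_0^2+\|A_\cdot(y)\|_{\mu_a}^2+\int_0^\infty Q_s(y)e^{-as/16}ds.
\]
It is equivalent to $\|\cdot\|_0$ for each $a$, and uniformly so for $a\geq1$.

\begin{lemma}\label{moments}
We have $\|Q_\cdot(y)\|_{\mu_a}\leq Ka_-^{-1/2}\|y\|_a^2$, and $E\|\xi(X)\|_a^p\leq Ca_-^{1-p/2}$ for $p\geq2$. The norms of $G$ and of $n^{-1/2}\sum_{i\leq j}\xi(X_i)$, $j\leq n$, are $\OO(1)$.
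\end{lemma}

\begin{proof}
The function $s\mapsto Q_s(y)$ is non-negative, non-increasing and at most $2\|y\|_0^2$. Hence $(1+s)Q_s(y)\leq3e^{as/16}\|y\|_a^2$, and \eqref{mu} gives the first claim.

The second claim is clear for $a\geq1$. For $a<1$, the bounds $|s\psi_s(x)|\leq e^{-sx}+K/(1+s)$ and $sQ_s(\xi(x))\leq2$ yield
\[
\|\xi(x)\|_a^2\leq K\big(\|\xi(x)\|_0^2+\ell_a+(x+a)^{-1}\big),
\]
and $E(X+a)^{-p/2}\leq a^{1-p/2}E(X+a)^{-1}\leq Ka^{1-p/2}\ell_a$.

The claim on $G$ follows from the equivalence of Gaussian moments. By Rosenthal's inequality in Hilbert space (see \cite{pinelis}), the $p$-th moment of the norm of a partial sum is at most
\[
K\big(E\|\xi(X)\|_a^2\big)^{p/2}+Kn^{1-p/2}E\|\xi(X)\|_a^p\leq C.\qedhere
\]
\end{proof}

\subsection{Differentiation along flows}

Let $\Omega_n$ be the set of points of $(0,\infty)^n$ with distinct coordinates. For $v\in C_c^\infty(0,\infty)$ put
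\[
\partial_v=n^{-1/2}\sum_{i=1}^nv(X_i)\frac{\partial}{\partial X_i},\qquad I_v=n^{-1/2}\sum_{i=1}^n(v-v')(X_i).
\]
Since $E(v-v')(X)=0$, the variable $I_v$ is $\OO(1)$. So are its derivatives $\partial_{v_1}\cdots\partial_{v_l}I_v$.

\begin{lemma}\label{ibp}
If $U$ is smooth on $\Omega_n$, and $U$ and $\partial_vU$ are integrable, then $E\,\partial_vU=E(UI_v)$.
\end{lemma}

\begin{proof}
Apply the flow of $n^{-1/2}v$ for time $z$ to every observation. The flow preserves order, so it maps $\Omega_n$ onto itself. The moved sample has a density $\Lambda_z$ with respect to the law of the original one. For fixed $n$ and $|z|\leq1$, both $\Lambda_z$ and its $z$-derivative are bounded, and the latter equals $I_v$ at $z=0$. By Fubini's theorem,
\[
E(U\Lambda_z)-EU=\int_0^zE(\Lambda_{z'}\,\partial_vU)\,dz'.
\]
It remains to differentiate at $z=0$.
\end{proof}

We call a statistic $U=U_{n,a}$ with values in $\mathbb R^k$ \emph{regular} if it has the following two properties.
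\begin{itemize}
\item[(R1)] $U=\Phi_a(S_n,\eps)$, where $\Phi_a$ is smooth on $H\times[-1,1]$ and does not depend on $n$. The map $\Phi_a$ and each of its Fr\'echet derivatives have norm at most $C(1+\|y\|_a)^K$.
\item[(R2)] $U$ is smooth on $\Omega_n$, and $\partial_{v_1}\cdots\partial_{v_l}U=\OO(1)$ for all $l\geq0$ and $v_1,\dots,v_l\in C_c^\infty(0,\infty)$.
\end{itemize}
It is \emph{even} if $\Phi_a(-y,-\eps)=\Phi_a(y,\eps)$, and \emph{odd} if $\Phi_a(-y,-\eps)=-\Phi_a(y,\eps)$.

To describe the first derivatives of $\tilde T$, put
\begin{gather*}
D_v(s)=E\big(v(X)\psi_s'(X)\big)=E\big((v-v')(X)\psi_s(X)\big),\\
\zeta_v(x)=2a_+^3\int_0^\infty\psi_s(x)D_v(s)s^2e^{-as}ds.
\end{gather*}
Since $v$ vanishes near zero, \eqref{psi} gives $|D_v(s)|\leq K(1+s)^{-2}$. By \eqref{psibd} and \eqref{mu}, it follows that $\|D_v\|_{\mu_a}\leq C$ and $|\zeta_v(x)|\leq C(1+x)$.

\begin{lemma}\label{regular}
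The statistic $\tilde T$ is regular and even, and
\begin{equation}\label{grad}
\partial_v\tilde T=n^{-1/2}\sum_{i=1}^n\zeta_v(X_i)+\OO(\eps).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{repr}, $\tilde T=\Phi_a(S_n,\eps)$ with
\[
\Phi_a(y,\eps)=\int\big(A_s(y)-\eps\sqrt{a_-}\,Q_s(y)\big)^2\,w\Big(as,1+\eps\sqrt{a_-}\int y\Big)\mu_a(ds).
\]
This map is even. By Lemma \ref{moments}, $A$ and $\sqrt{a_-}\,Q$ are a linear and a quadratic map from $H$ to $L^2(\mu_a)$ with norms at most $K$. This proves (R1). It also shows that $\|B_n-A_\cdot(S_n)\|_{\mu_a}=\OO(\eps)$ and $\|B_n\|_{\mu_a}=\OO(1)$.

Let $\mathcal V_v=v(x)\partial_x+v(x')\partial_{x'}$ and $\mathcal V=\mathcal V_{v_1}\cdots\mathcal V_{v_l}$, $l\geq1$. There is $\tilde v\in C_c^\infty(0,\infty)$ such that
\[
\mathcal Vx=\tilde v(x),\qquad\mathcal V|x-x'|=\operatorname{sgn}(x-x')\big(\tilde v(x)-\tilde v(x')\big),
\]
the latter being zero on the diagonal. Thus $|\mathcal Vz|\leq K\min(1,z)$ when $z$ is $x$, $x'$ or $|x-x'|$. By the chain rule, $\mathcal Ve_s(z)$ is a finite sum of terms, each equal to $(-s)^{i-1}e^{-sz}$ times $i$ factors of this kind, $1\leq i\leq l$. Therefore
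\begin{equation}\label{Vg}
|\mathcal Vg_s|\leq\frac K{1+s},\qquad|\partial_s^j\mathcal Vg_s(x,x')|\leq K(1+s)^l(1+x+x')^j.
\end{equation}
Furthermore,
\begin{equation}\label{dB}
\partial_{v_1}\cdots\partial_{v_l}B_n(s)=n^{-(l-1)/2}\cdot\frac1{n^2}\sum_{i,j}\mathcal Vg_s(X_i,X_j).
\end{equation}
For $l\geq2$, the $L^2(\mu_a)$ norm of \eqref{dB} is at most $K\eps$, by \eqref{mu}.

For $l=1$ we use a standard moment bound (see \cite[Chapter 5]{serfling}). For $p\geq2$, a V-statistic with kernel $f$ differs from $Ef(X_1,X_2)$ in $L^p$ by at most $Kn^{-1/2}$ times the sum of the $L^p$ norms of $f(X_1,X_2)$ and $f(X_1,X_1)$. As $E\mathcal V_vg_s(X_1,X_2)=D_v(s)$, Minkowski's inequality and \eqref{mu} give $\|\partial_vB_n-D_v\|_{\mu_a}=\OO(\eps)$.

Finally, $\bar X-1$ and all its derivatives along flows are $\OO(n^{-1/2})$. Now (R2) and \eqref{grad} follow by differentiating \eqref{Ttilde}.
\end{proof}

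We next choose the flows. By \eqref{psi}, $\psi_s''+\psi_s'=(1+s)e^{-sx}$. The $j$-th $s$-derivative of this function at $s=0$ is a polynomial in $x$ of degree exactly $j$. Hence the functions $\partial_s^j\psi_s'|_{s=0}$, $j\geq0$, are linearly independent. For each $m$ we may therefore fix $v_0,\dots,v_{m-1}\in C_c^\infty(0,\infty)$ with
\begin{equation}\label{dual}
D_{v_i}^{(j)}(0)=I\{i=j\},\qquad0\leq i,j<m.
\end{equation}

\begin{lemma}\label{nondeg}
For $m\geq1$ and $0<\gamma<1$,
\[
P\Big(\sum_{i<m}(\partial_{v_i}\tilde T)^2\leq\eps^\gamma\Big)\leq Ca_+^{6m^2}\eps^{m\gamma/2}.
\]
\end{lemma}

\begin{proof}
Let $v=\sum c_iv_i$ with $\sum c_i^2=1$. We claim that, uniformly in $(c_i)$,
\[
E\big(\zeta_v(X)(v-v')(X)\big)=2a_+^3\int_0^\infty D_v(s)^2s^2e^{-as}ds\geq K^{-1}a_+^{-2m}.
\]
By \eqref{dual} and \eqref{psibd}, $D_v(s)=\sum_{j<m}c_js^j/j!+O(s^m)$ on $[0,\infty)$. So for $a\geq1$ the norm of $D_v(u/a)$ in $L^2(u^2e^{-u}du)$ is at least $K^{-1}a^{1-m}-Ka^{-m}$. This proves the claim for $a\geq a_1$, with $a_1$ a large constant. For $a\leq a_1$, replace $e^{-as}$ by $e^{-a_1s}$ and use $D_v\not\equiv0$ and the compactness of the sphere.

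By the Cauchy--Schwarz inequality, the centered vector $\zeta=(\zeta_{v_i}(X))_{i<m}$ thus has covariance at least $\kappa^2$ times the identity, where $\kappa=K^{-1}a_+^{-2m}\leq1$. Also $E|\zeta|^3\leq C$. By Taylor's formula,
\[
|Ee^{i\langle u,\zeta\rangle}|\leq e^{-\kappa^2|u|^2/4}\qquad\text{for }|u|\leq\kappa^2/C.
\]
Esseen's inequality \cite{esseen} states that any random vector $V$ in $\mathbb R^m$ satisfies
\[
P(|V|\leq h)\leq Kh^m\int_{|u|\leq1/h}|Ee^{i\langle u,V\rangle}|\,du,\qquad h>0.
\]
Apply it to $V=n^{-1/2}\sum_j(\zeta_{v_i}(X_j))_{i<m}$ and $h=C\kappa^{-2}\eps^{\gamma/2}\geq C\kappa^{-2}n^{-1/2}$. We get
\[
P(|V|\leq2\eps^{\gamma/2})\leq K(h/\kappa)^m\leq C\kappa^{-3m}\eps^{m\gamma/2}.
\]
By Markov's inequality, the vector of errors in \eqref{grad} is longer than $\eps^{\gamma/2}$ with probability at most $C\eps^m$. This completes the proof.
\end{proof}

\section{Expansions for regular statistics}\label{sec3}

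For a smooth function $F$ on $H$ let
\[
|F|_{d,p}=\max_{j\leq d}\sup_y(1+\|y\|_a)^{-p}\|F^{(j)}(y)\|.
\]
For fixed $a$ the next lemma is classical (see \cite{berg}, \cite{G81}). We give the proof because we need the dependence on $a$.

\begin{lemma}\label{smooth}
There are differential operators $\mathcal P_j$ with constant coefficients, not depending on $n$, with the following properties. The operator $\mathcal P_0$ is the identity, and $\mathcal P_j$ contains only derivatives whose order has the parity of $j$. For each $r\geq1$ there is $d=d(r)$ such that, for all $p\geq0$, we have $|\mathcal P_jF|_{0,p}\leq C|F|_{d,p}$ for $j<r$, and
\[
\Big|EF(S_n)-\sum_{j<r}\eps^jE\,\mathcal P_jF(G)\Big|\leq C\eps^r|F|_{d,p}.
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi(X)$ and define
\[
\mathsf SF(y)=EF(y+\xi/\sqrt n),\quad\mathsf G_zF(y)=EF(y+\sqrt z\,G),\quad\mathsf D=n(\mathsf S-\mathsf G_{1/n}).
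\]
These operators commute with each other and with differentiation. By Lemma \ref{moments}, $\mathsf S^i\mathsf G_z$ increases $|\cdot|_{d,p}$ at most by a factor $C$ when $i\leq n$ and $z\leq1$. The same lemma gives $nE\|\xi/\sqrt n\|_a^l\leq C\eps^{l-2}$ for $l\geq2$, and likewise for $G$.

The first two moments of $\xi$ and $G$ agree. Taylor's formula therefore gives $\mathsf D=\sum_{j=1}^{l-1}\eps^j\mathsf D_j+\eps^l\mathsf R_l$ for each $l\geq1$, where
\[
\mathsf D_jF(y)=\frac{a_-^{j/2}}{(j+2)!}E\big(F^{(j+2)}(y)[\xi,\dots,\xi]-F^{(j+2)}(y)[G,\dots,G]\big)
\]
and $|\mathsf D_lF|_{d,p}+|\mathsf R_lF|_{d,p}\leq C|F|_{d+l+2,p}$.

We may assume $n\geq r$, since otherwise $\eps$ is bounded below. Taylor's formula for the polynomial $x^n$ gives the identity
\[
\mathsf S^n=\sum_{i<r}\binom ni n^{-i}\,\mathsf G_{1-i/n}\mathsf D^i+n^{-r}\sum_{i=0}^{n-r}\binom{i+r-1}{r-1}\mathsf G_{i/n}\mathsf S^{n-r-i}\mathsf D^r.
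\]
The binomial coefficients in the second sum add up to $\binom nr$, and $\mathsf D=\eps\mathsf R_1$. So this part contributes at most $C\eps^r|F|_{3r,p}$ to $EF(S_n)=\mathsf S^nF(0)$.

In the first sum we insert the expansion of $\mathsf D$. The factor $\binom nin^{-i}$ is a polynomial in $1/n=a_-\eps^2$. We expand $\mathsf G_{1-i/n}$ in powers of $1/n$ by the heat equation $\frac d{dz}\mathsf G_z=\frac12\mathsf G_z\Delta$, where $\Delta F(y)=EF''(y)[G,G]$. In all three expansions, the power of $\eps$ has the parity of the order of the accompanying derivative. Collecting the powers of $\eps$ proves the lemma.
\end{proof}

\begin{proposition}\label{general}
Let $U$ be a regular statistic in $\mathbb R^k$ and let $\Gamma=\Gamma(a)\geq1$. Suppose that for all $\gamma\in(0,1)$ and $N\geq1$ there are finitely many $v_i\in C_c^\infty(0,\infty)$, not depending on $n$ or $a$, for which the matrix $J=(\partial_{v_i}U_j)_{i,j}$ satisfies
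\begin{equation}\label{ND}
P(\det J^\top J\leq\eps^\gamma)\leq C\Gamma^K\eps^N.
\end{equation}
Then there are real Schwartz functions $q_j$, not depending on $n$, such that for all $r\geq1$ and $j,b\geq0$
\[
\Big\|\Law(U)-\sum_{i<r}\eps^iq_i\Big\|_{(b)}\leq C\Gamma^K\eps^r,\qquad\|q_j\|_{(b)}\leq C\Gamma^K.
\]
The function $q_0$ is the density of $\Phi_a(G,0)$. If $U$ is even, then $q_j=0$ for odd $j$. If $U$ is odd, then $q_j(-x)=(-1)^jq_j(x)$.
\end{proposition}

\begin{proof}
\emph{Step 1. Low frequencies.} Let $\varphi(\tau)=Ee^{i\langle\tau,U\rangle}$. Let $F_{l,\tau}(y)$ be the $l$-th Taylor coefficient of $\eps\mapsto e^{i\langle\tau,\Phi_a(y,\eps)\rangle}$ at zero, and put
\begin{equation}\label{pi}
\pi_j(\tau)=\sum_{l=0}^jE\,\mathcal P_{j-l}F_{l,\tau}(G).
\end{equation}
Fix $r$. Expand in $\eps$ using (R1), and apply Lemma \ref{smooth} to the functions $\partial_\tau^\beta F_{l,\tau}$. We find $d\geq1$, depending only on $r$, such that for each multi-index $\beta$ and each $j\leq r$
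\begin{equation}\label{low}
\begin{gathered}
|\partial^\beta\pi_j(\tau)|\leq C(1+|\tau|)^d,\\
\Big|\partial^\beta\Big(\varphi-\sum_{j\leq r}\eps^j\pi_j\Big)(\tau)\Big|\leq C(1+|\tau|)^d\eps^{r+1}.
\end{gathered}
\end{equation}
If $\Phi_a(-y,-\eps)=\pm\Phi_a(y,\eps)$, then $F_{l,\pm\tau}(y)=(-1)^lF_{l,\tau}(-y)$. The symmetry of $G$ and the parity of the $\mathcal P_j$ then give $\pi_j(\pm\tau)=(-1)^j\pi_j(\tau)$. The $q_j$ will be the functions with Fourier transforms $\pi_j$, so this proves the claims on parity and on $q_0$. They will be real because $\pi_j(-\tau)=\overline{\pi_j(\tau)}$.

\emph{Step 2. High frequencies.} Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Given $\gamma\in(0,1)$, apply \eqref{ND} with $\gamma/4$ and $N=2r+2$. Put
\[
h=\eps^{\gamma/4},\qquad\Xi=\chi(h^{-1}\det J^\top J),\qquad\varphi^*(\tau)=E\big(\Xi e^{i\langle\tau,U\rangle}\big).
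\]
By the Cauchy--Schwarz inequality, for every $p$,
\begin{equation}\label{cut}
E\big((1-\Xi)(1+|U|)^p\big)\leq C\Gamma^K\eps^{r+1}.
\end{equation}
Where $\det J^\top J>0$, let $J^+=(J^\top J)^{-1}J^\top$. The chain rule gives $(\partial_jf)(U)=\sum_iJ^+_{ji}\,\partial_{v_i}(f(U))$. Take $f(x)=e^{i\langle\tau,x\rangle}$ and apply Lemma \ref{ibp} $l$ times. This yields
\[
(i\tau_j)^lE\big(f(U)\,\Xi U^\beta\big)=E\big(f(U)\,\mathcal H_j^l(\Xi U^\beta)\big),\qquad\mathcal H_jV=\sum_i(I_{v_i}-\partial_{v_i})(J^+_{ji}V).
\]
The variable $\mathcal H_j^l(\Xi U^\beta)$ is a finite sum of terms that vanish unless $\det J^\top J\geq h/2$. By (R2), each term is an $\OO(1)$ variable times at most $2l$ factors equal to $h^{-1}$ or $(\det J^\top J)^{-1}$. Choosing $j$ with $|\tau_j|$ maximal, we obtain, for every $l$,
\begin{equation}\label{high}
|\partial^\beta\varphi^*(\tau)|\leq C(h^2|\tau|)^{-l}\leq C|\tau|^{-l/2}\qquad\text{if }|\tau|\geq\eps^{-\gamma}.
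\end{equation}

\emph{Step 3. Decay of the coefficients.} By \eqref{low}, \eqref{cut} and \eqref{high},
\begin{equation}\label{poly}
\Big|\sum_{j\leq r}\eps^j\partial^\beta\pi_j(\tau)\Big|\leq C\Gamma^K|\tau|^d\eps^{r+1}\qquad\text{if }|\tau|\geq\eps^{-\gamma}.
\end{equation}
The $\pi_j$ do not depend on $n$, so we may choose $n$ according to $\tau$. Suppose $|\tau|^{2/\gamma}\geq2(r+1)^2$, and let $n_0$ be the largest integer with $(r+1)^2n_0a_-\leq|\tau|^{2/\gamma}$. Then $n_0a_-\geq1$ and $\eps_0=(n_0a_-)^{-1/2}\leq K|\tau|^{-1/\gamma}$. Inequality \eqref{poly} holds for $n=i^2n_0$, that is, for $\eps=\eps_0/i$, $i=1,\dots,r+1$. Inverting the Vandermonde matrix $(i^{-j})$, we get
\begin{equation}\label{decay}
|\partial^\beta\pi_j(\tau)|\leq C\Gamma^K|\tau|^{d-(r+1-j)/\gamma},\qquad j\leq r.
\end{equation}
By \eqref{low}, this extends to all $|\tau|\geq1$. Since $\gamma$ can be arbitrarily small, $\pi_j$ is the Fourier transform of a Schwartz function $q_j$.

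\emph{Step 4. Inversion.} Take $\gamma=1/(d+k)$ and let $\Psi=\varphi^*-\sum_{j\leq r}\eps^j\pi_j$. By \eqref{low} and \eqref{cut}, the $L^2$ norm of $\partial^\beta\Psi$ over $|\tau|\leq\eps^{-\gamma}$ is at most
\[
C\Gamma^K\eps^{r+1-\gamma(d+k/2)}\leq C\Gamma^K\eps^r.
\]
For $|\tau|>\eps^{-\gamma}$, \eqref{high} and \eqref{decay} give $|\partial^\beta\Psi(\tau)|\leq C\Gamma^K\eps^r|\tau|^{-k}$. Hence $\|\partial^\beta\Psi\|_{L^2}\leq C\Gamma^K\eps^r$. Similarly, $\|\partial^\beta\pi_j\|_{L^2}\leq C\Gamma^K$ for $j\leq r$.

By the Cauchy--Schwarz inequality and Plancherel's theorem, every Schwartz function $q$ satisfies
\[
\|q\|_{(b)}\leq K\sum_{|\beta|\leq b+k}\|\partial^\beta\hat q\|_{L^2}.
\]
Apply this with $\hat q=\pi_j$ and with $\hat q=\Psi$. The proposition follows on removing $\Xi$ by \eqref{cut} and moving $\eps^rq_r$ into the remainder.
\end{proof}

\section{Null distribution}\label{sec4}

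Proposition \ref{general} applies to $\tilde T$ with $\Gamma=a_+$, so it loses a power of $a$ when $a$ is large. To remove this loss we need a second approximation, whose error decreases with $a$.

\begin{lemma}\label{large}
Let $r,m\geq1$ and $b\geq0$. For $a\geq1$ there are signed measures $\omega_{j,a}$, not depending on $n$, such that $\|\omega_{j,a}\|_{(b)}\leq K$ and, for all $n$,
\[
\Big\|\Law(\tilde T)-\sum_{j\leq r}n^{-j}\omega_{j,a}\Big\|_{(b)}\leq K\big(n^{-r-1}+a^{-m/6}\big).
\]
\end{lemma}

\begin{proof}
Here $\eps=n^{-1/2}$. Put $Z(t)=\rho(\bar X)^{-1}B_n(t/\rho(\bar X))$, which does not depend on $a$. A change of variables in \eqref{Ttilde} gives
\[
\tilde T=\int_0^\infty Z(u/a)^2u^2e^{-u}du.
\]
By \eqref{psibd} and the first formula for $Q_s$, we have $|\partial_s^jA_s(y)|\leq K\|y\|_0$ and $|\partial_s^jQ_s(y)|\leq K(1+s)\|y\|_0^2$. Together with \eqref{repr}, \eqref{Vg} and \eqref{dB}, this shows that each $Z^{(j)}(t)$ is regular and odd, with bounds growing at most polynomially in $t$.

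Let $\bZ=(Z^{(j)}(0))_{j<m}$. Taylor's formula with integral remainder gives
\[
\tilde T=\Pi_a(\bZ)+a^{-m}R,\qquad\Pi_a(z)=\int_0^\infty\Big(\sum_{j<m}\frac{z_ju^j}{j!\,a^j}\Big)^2u^2e^{-u}du,
\]
where $R$ satisfies (R2) uniformly in $a\geq1$.

Take the functions $v_i$ of \eqref{dual} and let $J=(\partial_{v_i}Z^{(j)}(0))_{i,j<m}$. We have $Z^{(j)}(0)=\rho(\bar X)^{-j-1}B_n^{(j)}(0)$. By \eqref{dB} and the moment bound for V-statistics, $J$ differs from the identity matrix by $\OO(n^{-1/2})$. Hence $P(\det J<1/2)\leq Kn^{-N}$ for every $N$, and Proposition \ref{general} applies to $\bZ$ with $a=1$ and $\Gamma=1$. Let $q_j$ be the resulting coefficients.

For odd $j$ the function $q_j$ is odd, so its image measure under the even map $\Pi_a$ vanishes. Let $\omega_{j,a}$ be the image of $q_{2j}$. Since $0\leq\Pi_a(z)\leq K|z|^2$, we get $\|\omega_{j,a}\|_{(b)}\leq K$ and
\begin{equation}\label{image}
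\Big\|\Law(\Pi_a(\bZ))-\sum_{j\leq r}n^{-j}\omega_{j,a}\Big\|_{(b)}\leq Kn^{-r-1}.
\end{equation}

It remains to compare $\tilde T$ with $\Pi_a(\bZ)$. Where $\det J\neq0$, let $\partial_*=\sum_i(J^{-1})_{0i}\partial_{v_i}$. Then $\partial_*\bZ=(1,0,\dots,0)$, so $\partial_*(\Pi_a(\bZ))$ equals $V=(\partial\Pi_a/\partial z_0)(\bZ)$. This is $4Z(0)$ plus a linear function of the other coordinates of $\bZ$. As the $q_j$ are Schwartz functions, the expansion of $\Law(\bZ)$ gives $P(|V|\leq4h)\leq K(h+n^{-N})$ for all $h>0$.

Now put $h=a^{-m/3}$ and
\[
\Xi=\chi(2\det J)\,\chi\big(|V|/(4h)\big)\,\chi(2-h|\partial_*R|),
\]
with $\Xi=0$ where $\det J\leq1/4$. This variable is smooth on $\Omega_n$. The preceding bounds and Markov's inequality give $P(\Xi\neq1)\leq K(h+n^{-N})$. For $0\leq\theta\leq1$ let $T_\theta=\Pi_a(\bZ)+\theta h^3R$. On the support of $\Xi$ we have $\det J\geq1/4$ and
\[
|\partial_*T_\theta|\geq2h-\tfrac32h^2\geq h/2.
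\]
For $f\in C_c^\infty(\mathbb R)$ with $|f|\leq1$, Lemma \ref{ibp} yields
\begin{align*}
\frac d{d\theta}E\big(f(T_\theta)\Xi\big)&=h^3E\Big(\partial_*(f(T_\theta))\frac{R\,\Xi}{\partial_*T_\theta}\Big)\\
&=h^3E\Big(f(T_\theta)\sum_i(I_{v_i}-\partial_{v_i})\frac{(J^{-1})_{0i}R\,\Xi}{\partial_*T_\theta}\Big).
\end{align*}
The last sum is $\OO(h^{-2})$, so the derivative is at most $Kh$ in absolute value. Integrating over $\theta$ and removing $\Xi$, we obtain
\[
\|\Law(\tilde T)-\Law(\Pi_a(\bZ))\|_{(0)}\leq K(a^{-m/3}+n^{-N}).
\]
Both variables are $\OO(1)$, and $\|\omega\|_{(b)}^2\leq\|\omega\|_{(0)}\|\omega\|_{(2b)}$ for any $\omega$. Taking $N=2r+2$ and using \eqref{image} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $X_1,\dots,X_n$ be i.i.d. exponential with an arbitrary rate. For each $a>0$ there are real Schwartz functions $p_{0,a},p_{1,a},\dots$, vanishing on $(-\infty,0]$, with the following property. For all $r\geq1$ and $b\geq0$ there is $K=K(r,b)$ such that, whenever $na\geq1$,
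\begin{equation}\label{expansion}
\Big\|\Law(T_{n,a})-\sum_{j<r}n^{-j}p_{j,a}\Big\|_{(b)}\leq\frac{K\ell_a^K}{(na_-)^r}.
\end{equation}
Moreover, $\|p_{j,a}\|_{(b)}\leq K\ell_a^Ka_-^{-j}$ for $j\leq r$, and $p_{0,a}$ is the density of $6a_+^3\sum_k\delta_kW_k^2$. In particular, for each $a_0>0$ the left side of \eqref{expansion} is $O(n^{-r})$ uniformly in $a\geq a_0$.
\end{theorem}

\begin{proof}
Since $|L_n^{(1)}(t)-L_n^{(2)}(t)|\leq\min(1,2t)$ and $na\geq1$, we have $T_{n,a}\leq8n^2$. Also $\tilde T=\OO(1)$, and $P(T_{n,a}\neq\tilde T)\leq2e^{-n/K}$ by Chernoff's bound. It is therefore enough to prove \eqref{expansion} for $\tilde T$.

By Lemmas \ref{regular} and \ref{nondeg}, Proposition \ref{general} applies to $\tilde T$ with $\Gamma=a_+$, and the odd coefficients vanish. Put $p_{j,a}=a_-^{-j}q_{2j}$, so that $n^{-j}p_{j,a}=\eps^{2j}q_{2j}$. Since $\tilde T\geq0$ and the coefficients of an asymptotic expansion are unique, each $p_{j,a}$ vanishes on $(-\infty,0]$. The function $p_{0,a}$ is identified by \eqref{limit}. For $a\leq1$ we have $\Gamma=1$, and the theorem is proved.

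Let $a\geq1$. The proposition provides $K_1=K_1(r,b)$ such that
\begin{equation}\label{loss}
\Big\|\Law(\tilde T)-\sum_{j\leq r}n^{-j}p_{j,a}\Big\|_{(b)}\leq Ka^{K_1}n^{-r-1}.
\end{equation}
Put $n_0=\lceil a^{K_1}\rceil$, and apply Lemma \ref{large} with a fixed $m\geq6K_1r$. Then $a^{-m/6}\leq Kn_0^{-r}$. For $n=in_0$, $i=1,\dots,r+1$, both that lemma and \eqref{loss} have error at most $Kn_0^{-r}$. Subtracting the two expansions and inverting the matrix $(i^{-j})$, we find
\[
\|p_{j,a}-\omega_{j,a}\|_{(b)}\leq Kn_0^{j-r},\qquad j\leq r.
\]
In particular, $\|p_{j,a}\|_{(b)}\leq K$ for $j\leq r$.

If $n\geq n_0$, the right side of \eqref{loss} is at most $Kn^{-r}$. If $n<n_0$, Lemma \ref{large} bounds the left side of \eqref{loss} by
\[
K\Big(n^{-r-1}+n_0^{-r}+\sum_{j\leq r}n^{-j}n_0^{j-r}\Big)\leq Kn^{-r}.
\]
In both cases \eqref{expansion} follows on moving $n^{-r}p_{r,a}$ into the remainder.
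\end{proof}

\section{Accuracy of the limiting distribution}\label{sec5}

To show that the term of order $1/n$ never vanishes, we compute its first moment. Define
\begin{align*}
\sigma_0(t)&=\frac{t^2(2+3t)}{3(1+t)^2(2+t)(1+2t)},\\
\sigma_1(t)&=\frac{t^2}{(1+t)^2}\Big(1+\frac{2t}{(2+t)(1+2t)}\Big).
\end{align*}

\begin{lemma}\label{mean}
For fixed $a>0$, $E(nM_{n,a})=m_0(a)+m_1(a)/n+O(n^{-2})$, where $m_0(a)=\int_0^\infty\sigma_0(t)e^{-at}dt$ and
\[
m_1(a)=\int_0^\infty\Big(\sigma_1(t)-\frac{t^2}2\sigma_0''(t)\Big)e^{-at}dt\ \geq\ \frac49\int_0^\infty\frac{t^2e^{-at}}{(1+t)^2}dt.
\]
\end{lemma}

\begin{proof}
The expansion exists by Theorem \ref{main}, with $a_+^3m_j(a)=\int xp_{j,a}(x)dx$. We only have to identify its coefficients.

Put $\bar g=tg_t$, $\bar\psi=t\psi_t$, $\alpha_1=(1+t)^{-1}$ and $\alpha_2=(1+2t)^{-1}$. The independence of exponential spacings gives
\[
\alpha_3:=Ee^{-tX_1-t|X_1-X_2|}=\frac{\alpha_1+\alpha_2}{2+t},\qquad Ee^{-t|X_1-X_2|-t|X_1-X_3|}=\frac{\alpha_1^2+2\alpha_3}3.
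\]
Consequently,
\begin{align*}
E\bar\psi(X)^2&=\alpha_2+\tfrac13\alpha_1^2-\tfrac43\alpha_3=\sigma_0(t),\\
E\big(\bar\psi(X)e^{-tX}\big)&=\alpha_2+\alpha_1^2-2\alpha_3,\\
E\bar g(X_1,X_2)^2&=\tfrac32\alpha_2+\tfrac12\alpha_1^2-2\alpha_3.
\end{align*}
The first line identifies $m_0$, because $p_{0,a}$ is the density of $\Phi_a(G,0)=a_+^3\int A_t(G)^2t^2e^{-at}dt$.

The canonical part of $\bar g$ has second moment $E\bar g^2-\sigma_0/2$, and on the diagonal it equals $\eta(x)=e^{-tx}-1-\bar\psi(x)$. By the orthogonality of the Hoeffding decomposition,
\[
Et^2B_n(t)^2=\operatorname{Var}\Big(\bar\psi(X)+\frac{\eta(X)}n\Big)+\frac{(E\eta(X))^2}n+\frac{2(n-1)}{n^2}\Big(E\bar g^2-\frac{\sigma_0}2\Big).
\]
The coefficient of $1/n$ here is $2(\alpha_2+\alpha_1^2-2\alpha_3)+(1-\alpha_1)^2=\sigma_1(t)$. Thus, uniformly in $t$,
\begin{equation}\label{known}
Et^2B_n(t)^2=\sigma_0(t)+\sigma_1(t)/n+O(n^{-2}).
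\end{equation}

Next we account for the estimation of the scale. Let $f_n(x)=x^{-1}E(nM_{n,a/x})$, so that $0\leq f_n\leq n/a$. Since $(Y_1,\dots,Y_n)$ is independent of $\bar X$,
\[
E\int_0^\infty t^2B_n(t)^2e^{-at}dt=Ef_n(\bar X).
\]
The functions $a\mapsto E(nM_{n,a})$ are Laplace transforms of non-negative functions and converge pointwise to $m_0$. By Vitali's theorem they converge locally uniformly with all derivatives. The same then holds for the convergence of $f_n$ to $f(x)=\int\sigma_0(tx)e^{-at}dt$. Taylor's formula at $x=1$ and Chernoff's bound for $\bar X$ give
\[
Ef_n(\bar X)=E(nM_{n,a})+\frac{f''(1)}{2n}+o(1/n).
\]
Comparison with \eqref{known} proves the formula for $m_1$.

Finally, partial fractions give
\[
\frac12\sigma_0''(t)=\frac4{9(1+2t)^3}+\frac1{(1+t)^4}-\frac4{3(1+t)^3}+\frac{16}{9(2+t)^3}.
\]
The first three terms add up to at most $\frac19(1+t)^{-2}$. The last is at most $\frac49(1+t)^{-2}$, because $(2+t)^3\geq4(1+t)^2$. Since $\sigma_1(t)\geq t^2(1+t)^{-2}$, the inequality follows.
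\end{proof}

The correction is large at the sample sizes considered in \cite{CMO}. For example, $m_0(1)\approx0.033$ and $m_1(1)\approx0.26$, so for $n=20$ the term $m_1/n$ is about $40\%$ of the limiting mean.

Let $d_{\rm K}(n,a)$ and $d_{\rm TV}(n,a)$ be the Kolmogorov and total variation distances between the law of $nM_{n,a}$ and the limit law in \eqref{limit}.

\begin{theorem}\label{sharp}
Under the null hypothesis, the following hold with an absolute constant $K$.
\begin{itemize}
\item[(i)] If $na_-\geq K\ell_a^K$, then
\[
\frac1{K\ell_a^K\,na_-}\leq d_{\rm K}(n,a)\leq d_{\rm TV}(n,a)\leq\frac{K\ell_a^K}{na_-}.
\]
In particular, for each $a_0>0$ both distances are of exact order $1/n$ as $n\to\infty$, uniformly in $a\geq a_0$.
\item[(ii)] For all $n\geq1$ and $a>0$, $d_{\rm K}(n,a)\geq1-Kna\ell_a$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Neither distance changes when both laws are rescaled by $a_+^3$. The upper bound is \eqref{expansion} with $r=1$.

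For the lower bound let $F(x)=a_-\int_x^\infty p_{1,a}$. By Lemma \ref{mean} and the substitution $u=at$,
\[
\int_0^\infty F(x)dx=a_-a_+^3m_1(a)\geq c:=\frac49\int_0^\infty\frac{u^2e^{-u}}{(1+u)^2}du.
\]
Theorem \ref{main} with $b=2$ gives $|F(x)|\leq C/x^2$. Hence $c\leq x_0\sup|F|+C/x_0$ for all $x_0>0$, and the choice $x_0=2C/c$ gives $\sup|F|\geq c^2/(4C)$. Now \eqref{expansion} with $r=2$ yields
\[
d_{\rm K}(n,a)\geq\frac1{Cna_-}-\frac C{(na_-)^2},
\]
which proves (i).

(ii) We have $Ee^{-Y_1/a}\leq a$. Indeed, for $n\geq2$ the density of $Y_1$ is at most one, and for $n=1$ we have $Y_1=1$. So $L_n^{(1)}(1/a)\leq1/(2n)$ with probability at least $1-2na$. The function $L_n^{(1)}$ is decreasing, while the diagonal terms give $L_n^{(2)}\geq1/n$. On this event, therefore,
\[
nM_{n,a}\geq\frac1{4n}\int_{1/a}^\infty e^{-at}dt=\frac1{4ena}.
\]
On the other hand, $\sigma_0(t)\leq(1+t)^{-1}$, so the limit law has mean $m_0(a)\leq K\ell_a$. By Markov's inequality it gives mass at most $Kna\ell_a$ to $[1/(4ena),\infty)$.
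\end{proof}

Theorem \ref{main} also yields critical values of any prescribed order of accuracy.

\begin{corollary}
Fix $a>0$ and $\alpha\in(0,1)$. There are numbers $c_0,c_1,\dots$ such that, under the null hypothesis and for each $r\geq1$,
\[
P\Big(T_{n,a}>\sum_{j<r}c_jn^{-j}\Big)=\alpha+O(n^{-r}).
\]
Here $c_0$ is the upper $\alpha$-quantile of $p_{0,a}$, and $c_1=p_{0,a}(c_0)^{-1}\int_{c_0}^\infty p_{1,a}$.
\end{corollary}

\begin{proof}
The density $p_{0,a}$ is the convolution of a scaled $\chi_1^2$ density with a law on $[0,\infty)$ whose support contains zero. It is therefore positive on $(0,\infty)$. By the implicit function theorem, the equation $\sum_{j<r}z^j\int_c^\infty p_{j,a}=\alpha$ has a smooth solution $c(z)$ near $z=0$, with $c(0)=c_0$. Let $c_0,\dots,c_{r-1}$ be its first Taylor coefficients, which do not change when $r$ increases. Put $z=1/n$ and apply \eqref{expansion}.
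\end{proof}

\section{Conclusion}

We have shown that the null limit theorem for the $L^2$-type Puri--Rubin tests is the first term of a complete expansion in total variation. For tuning parameters bounded away from zero, the expansion is uniform and the error of the limit law is of exact order $1/n$. For small tuning parameters the role of the sample size is played by $na$, and the limit law ceases to be a valid approximation near $a=1/n$. In that range our bounds are sharp only up to powers of $\log(1/a)$, and we have not determined the best powers.

\end{document}
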